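# On the Cost of Generalizing across Measurement Matrices in In-Context Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-optimize (L2O) network for sparse recovery is usually trained for one measurement matrix. A Transformer that recovers signals in context receives a new matrix with every prompt. We determine what this generality costs for Gaussian matrices with $n$ rows. Consider any network that makes $q$ products with the matrix, uses arbitrary nonlinearities, and holds $A$ bits of arbitrary information about the matrix in its weights. We prove that this information is essentially useless when $Aq\le n^{2-\Omega(1)}$. For every bounded prior, and over a polynomial range of the other parameters, a Transformer that has never seen the matrix matches the loss of every such network within a factor $1+\varepsilon$, on all but a vanishing fraction of signals. It needs $(1+\varepsilon)n$ examples and a constant number of extra layers. The exponent $2$ is optimal, even for networks of polynomial size. For $S$-sparse vectors in $\mathbb R^d$ with Gaussian amplitudes and $S=o(d)$, we obtain the optimal error at every fixed depth and a sharp threshold $n\approx0.428\,S\log(d/S)$, common to both kinds of learner.

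## 1 Introduction

Transformers can solve regression problems from examples in their prompt, an ability known as in-context learning (ICL). A prominent explanation is that their layers execute an optimization algorithm (von Oswald et al., 2023; Bai et al., 2023). R. Liu et al. (2025) proposed that this algorithm is itself learned: pre-training adapts it to the task distribution, as in learning-to-optimize (L2O). For sparse recovery, they constructed a Transformer whose algorithm, LISTA-VM, converges linearly given order $S^2\log d$ examples.

The distinctive feature of LISTA-VM is that the measurement matrix may change between prompts. Classical L2O networks are trained for one matrix. They can therefore exploit two things, the signal distribution and the matrix, whereas the Transformer can prepare only for the first. The experiments of R. Liu et al. nevertheless show comparable errors for the two approaches. This raises a question that upper bounds cannot settle:

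> *How much can an optimizer gain from being pre-trained on the matrix on which it will be tested?*

Existing lower bounds for iterative algorithms do not answer it. They require the update rules to be independent of the matrix, and training on the matrix destroys this independence. We answer the question for networks that access the matrix through matrix–vector products. Our contributions are the following.

- First, we prove a lower bound that allows the weights to depend arbitrarily on the matrix. It holds at every depth and for every bounded prior. Its only restriction on training is a bound on the mutual information between the weights and the matrix, which may be nearly quadratic in $n$ (Theorem 2).
- Second, we construct a four-head decoder Transformer that depends only on the prior and the problem parameters, and that matches this bound signal by signal (Theorems 1 and 3). For sparse priors, this gives the exact optimal error at each depth and a sharp sample threshold (Corollary 4).
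- Third, we show that the quadratic budget is the true boundary. With $n^2\operatorname{polylog}n$ matrix-dependent bits, a network of polynomial size exactly solves problems on which the networks above fail at every admissible depth (Theorem 5).

## 2 Related Works

**L2O algorithms for sparse recovery.** LISTA (Gregor and LeCun, 2010), LISTA-CP (Chen et al., 2018) and ALISTA (J. Liu et al., 2019) store dense matrices adapted to a fixed measurement matrix. Other unrolled networks retain the products with the original matrix and learn only the maps between them (Metzler et al., 2017). Our lower bound concerns the second kind, and Theorem 5 shows why storing a dense matrix can be different. Xin et al. (2016) emphasized the distinction between reusable and changing dictionaries.

**ICL mechanism for Transformers.** Besides the constructions above, Ahn et al. (2023) show how pre-training can produce a preconditioner. Gatmiry et al. (2024) prove depth lower bounds for in-context regression in terms of the condition number. These results do not compare in-context learners with learners trained on the test matrix.

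**Message passing and first-order lower bounds.** Our recursions are versions of the state evolution of approximate message passing (AMP; Donoho et al., 2009; Bayati and Montanari, 2011). The principle that denoising risk governs recovery is due to Donoho et al. (2013) and was developed by Metzler et al. (2016). Berthier et al. (2020) and Reeves (2025) prove state evolution for non-separable Lipschitz updates.

The closest lower bounds are those of Celentano et al. (2020) and Montanari and Wu (2022). They prove that Bayes AMP is optimal for product priors, proportional asymptotics, a constant number of iterations, and regular updates that are independent of the matrix. Theorem 2 removes all of these restrictions for noisy Gaussian linear regression. For spiked matrices, Simchowitz et al. (2018) prove query lower bounds, and Fu et al. (2026) prove optimality of AMP among polynomials of sublinear degree.

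**Preprocessing.** Two ideas in our proof come from cryptography. One is to replace advice by earlier queries (Unruh, 2007; Coretti et al., 2018). The other is to amortize advice over many instances (Chung et al., 2020). Theorem 5 adapts lattice trapdoors and decoding with preprocessing (Ajtai, 1999; Y.-K. Liu et al., 2006).

## 3 Preliminaries

**Notations.** $P_U$ is the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant.

### 3.1 In-context Recovery

The prior $P$ is any probability measure on $\{\beta\in\mathbb R^d:\|\beta\|\le b\}$. An instance is
$$y=X\beta+\sigma\xi,\qquad \beta\sim P,\quad \sigma>0,$$
where $X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent $N(0,1)$ entries, independent of $\beta$. Put
$$M=2+b^2/\sigma^2,\qquad L=\log(ndM).$$
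The loss of an estimate is
$$\mathcal L(\hat\beta)=\sigma^2+\|\hat\beta-\beta\|^2.$$
This is the mean squared error of the query read-out $x^\top\hat\beta$ on a fresh example.

We use the decoder architecture of R. Liu et al. (2025). At token $i$, each attention head adds $i^{-1}\sum_{j\le i}\mathrm{ReLU}(\langle \mathsf Qh_i,\mathsf Kh_j\rangle)\mathsf Vh_j$ to $h_i$. Each attention layer is followed by a residual MLP with one hidden ReLU layer.

### 3.2 First-order L2O with a Fixed Matrix

**Definition 1.** A *$(K,q,A)$-learner* consists of weights $\Theta$ and an algorithm.

- The weights are a random element of a standard Borel space. The pair $(\Theta,X)$ is independent of $(\beta,\xi)$, and the mutual information satisfies $I(\Theta;X)\le A$.
- The algorithm receives $\Theta$ and $y$ and runs for $K$ rounds. Each round makes a prescribed number of *right queries* $x\mapsto Xx$, followed by a prescribed number of *left queries* $u\mapsto X^\top u$. There are $q\ge K\ge1$ queries in total.
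- Every query, and the output $\hat\beta$, is an arbitrary Borel function of $\Theta$, $y$ and all earlier answers.

Training may inspect all of $X$ and take unlimited time. If $p$ parameters of 32 bits each are trained on $X$, then $A\le32p$. Parameters that depend only on the prior are not counted, and neither are the products with $X$ itself.

An attention head whose keys and values read the raw examples makes, at a given token, one right query for its scores and one left query for its output. Thus LISTA-VM, trained across matrices, is a learner with $A=0$. So is the Transformer of Section 4.

### 3.3 The Denoising Profile of a Prior

Let $Z_t=t\beta+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Let $m_t(z)=\mathbb E[\beta\mid Z_t=z]$ under the prior $P$. Fix $\eta\in(0,1/20]$ and $\kappa>0$. For a *fixed* signal $\beta$, define
$$R_\beta(t)=\mathbb E\|m_t(Z_t)-\beta\|^2,\qquad
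\bar R_\beta(t)=\frac1{\eta t}\int_t^{(1+\eta)t}R_\beta(t')\,dt',$$
$$\rho^-_\beta(s)=\sup_{t\ge s,\ t>0}\Big(\bar R_\beta(t)-\frac\kappa t\Big)_+,\qquad
\rho^+_\beta(s)=\frac\kappa s+\sup_{t\ge s}\bar R_\beta(t).$$
Both functions are nonincreasing, and $0\le\rho^+_\beta(s)-\rho^-_\beta(s)\le2\kappa/s$. With $\lambda=1+10\eta$, set
$$e_0^-=\frac{\sigma^2+\rho^-_\beta(0)}\lambda,\qquad e_{k+1}^-=\frac{\sigma^2+\rho^-_\beta(n/e_k^-)}\lambda,\tag{1}$$
$$e_0^+=\lambda(\sigma^2+\|\beta\|^2),\qquad e_{k+1}^+=\lambda\big(\sigma^2+\rho^+_\beta(n/e_k^+)\big).\tag{2}$$
These sequences depend on $\beta$, since a general prior can mix easy and hard signals.

## 4 Transformer as a Prior-adapted L2O Algorithm

**Denoiser.** For $s>0$, put $\underline s=s/(1+\eta)$ and $I_s=[\underline s+\eta^2\underline s,\ s-\eta^2\underline s]$. Define
$$D_s(z)=\frac1{|I_s|}\int_{I_s}\mathbb E\,m_t\Big(\frac ts z+\sqrt{\frac{t(s-t)}s}\,g\Big)dt,\qquad g\sim N(0,I_d).$$

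**Algorithm.** Hold out $n''=\lfloor\eta n\rfloor$ examples $(X'',y'')$, and write $(X',y')$ for the remaining $n'$ examples. Start from $\beta_0=z_0=0$ and $s_0=0$. At step $k$, let $V_k=\mathrm{span}(\beta_0,\dots,\beta_{k-1})$ and $U_k=\mathrm{span}(u_1,\dots,u_{k-1})$.

1. Let $\hat p_k$ minimize $\|y''-X''p\|^2/n''$ over $p\in V_k$, and let $\hat v_k$ be the minimum.
2. Set $\hat w_k=P_{U_k}^\perp(y'-X'\hat p_k)/\hat v_k$ and $u_k=\hat w_k/\|\hat w_k\|$, with $u_k=0$ if $\hat w_k=0$.
3. Obtain $s_k$ by rounding $s_{k-1}+\|\hat w_k\|^2$ down to an integer power of $1+1/n$. Set $\hat a_k=\sqrt{s_k-s_{k-1}}$.
4. Set $z_k=z_{k-1}+\hat a_kP_{V_k}^\perp X'^\top u_k+\hat a_k^2\hat p_k$ and $\beta_k=D_{s_k}(z_k)$.

Other degenerate cases are resolved by any Borel convention.

**Embedding.** Token $j$ holds a constant $1$ and the example $(x_j,y_j)$. The example occupies one of two blocks, according to whether it is held out. The token also has $K$ slots of size $O(d)$, initially zero.

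**Self-attention layer.** For each block, layer $k$ has two heads, with scores $\pm(y_j-x_j^\top\beta_{k-1})$ and values $\pm n(x_j,y_j)$. At the last token, they write the block's sum $\sum_j(y_j-x_j^\top\beta_{k-1})(x_j,y_j)$ into slot $k$.

**MLP layer.** The MLP approximates $\beta_k$ as a function of the slots and writes it into slot $k$.

**Theorem 1 (In-context upper bound).** *Let $\delta\in(0,1)$ and suppose that*
$$C_0\eta^{-5}K\big(K+L+\log(1/\delta)\big)\le\kappa\le n.$$
*For every prior $P$, there is a $K$-layer, four-head Transformer of embedding dimension $O(Kd)$, with weights independent of $X$, whose output satisfies*
$$\Pr\big[\mathcal L(\hat\beta_{\rm TF})\le e_K^+(\beta)\big]\ge1-\delta.$$

The proof is in Appendix B. As the prior is arbitrary, we make no claim about the MLP width. The competing learners also have unrestricted nonlinearities.

## 5 Performance Relative to Fixed-matrix L2O

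All results in this section are proved in Appendix C.

### 5.1 Subquadratic Pre-training Does Not Help

**Theorem 2 (Lower bound with matrix-dependent weights).** *Let $\delta\in(0,1)$ and suppose that*
$$C_0\,\eta^{-3}\delta^{-1}\big(qL+\sqrt{AqL}\big)\le\kappa\le n.$$
*For every prior $P$, every $(K,q,A)$-learner satisfies*
$$\Pr\big[\mathcal L(\hat\beta)\ge e_K^-(\beta)\big]\ge1-\delta.$$

*Main challenge and key ideas of the proof.* Conditionally on the weights, the matrix need not be Gaussian. Guessing the weights costs a factor $e^A$, which tail bounds of order $e^{-n}$ can absorb only when $A\lesssim n$. A single trained threshold per coordinate can exceed that budget.

We instead run the learner on $m$ independent signals with the same matrix. On some run, the weights contribute at most $A/m$ of relative entropy, given the earlier runs. Those runs expose $O(mq)$ directions of the matrix. We show that such directions, together with the current right queries, convey only $O(mqL)$ nats of side information about the current signal. The current left queries can be simulated from the process $Z$, and an energy identity bounds the signal-to-noise ratio they accumulate. Balancing $A/m$ against $mqL$ gives $\sqrt{AqL}$. $\square$

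Comparing (1) with (2) gives our main conclusion.

**Theorem 3 (Generalization across matrices is nearly free).** *Fix $c,\varepsilon\in(0,1)$, and let $n$ be sufficiently large in terms of them. Suppose that*
$$d,M\le n^{1/c},\qquad K^2\le n^{1-c},\qquad q\le n^{1-c},\qquad Aq\le n^{2-2c}.$$
*For every prior $P$, there is a Transformer with $K+\lceil4/c^2\rceil$ layers and matrix-independent weights with the following property. Give it $\lceil(1+\varepsilon)n\rceil$ examples, and give any $(K,q,A)$-learner $n$ measurements of the same signal $\beta\sim P$. Then, with probability at least $1-2n^{-c/4}$,*
$$\mathcal L(\hat\beta_{\rm TF})\le(1+\varepsilon)\,\mathcal L(\hat\beta).$$

**Remark 1 (Role of the noise).** The hypothesis of Theorem 2 depends on $\sigma$ only through $\log(b/\sigma)$. Some noise is necessary: one exact Gaussian measurement almost surely identifies a signal from any finite set.

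### 5.2 Sharp Limits for Sparse Priors

Let $\mathbb S\subseteq[d]$, and let $\nu$ be a fixed law on $\mathbb R$ with second moment $1$. Draw a uniform $S$-subset of $\mathbb S$, give it independent amplitudes from $\nu$, and condition on $\|\beta\|^2\le2S$. For $\zeta\sim\nu$, define
$$\psi(a)=\mathbb E[\zeta^2\mathbf 1\{\zeta^2\le a\}],\qquad \alpha_\nu=\sup_{a>0}\frac{2\psi(a)}a.$$
For Gaussian amplitudes, $\alpha_\nu\approx0.428$. For random signs, $\alpha_\nu=2$.

**Corollary 4.** *Let $S\to\infty$, $\ell=\log(|\mathbb S|/S)\to\infty$, $\sigma^2=o(S)$, and $n=\lfloor\alpha S\ell\rfloor$ for a fixed $\alpha>0$. Consider learners with $qL+\sqrt{AqL}=o(n)$. The following statements hold with probability tending to one.*

1. *If $\alpha<\alpha_\nu$, every such learner has $\|\hat\beta-\beta\|^2\ge c_{\alpha,\nu}S$, for a constant $c_{\alpha,\nu}>0$ independent of its depth.*
2. *Suppose that $\psi$ is continuous and $K$ is fixed. Let $\epsilon_0=1$ and $\epsilon_{k+1}=\psi(2\epsilon_k/\alpha)$. Every such learner of depth $K$ has squared error at least $(\epsilon_K-o(1))S$. A $K$-layer Transformer with matrix-independent weights has squared error at most $(\epsilon_K+o(1))S$. Moreover, $\epsilon_K\le(\alpha_\nu/\alpha)^K$.*

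A recursion of this form describes Bayesian message passing at sublinear sparsity (Takeuchi, 2025). The corollary shows that it is optimal, even against training on the test matrix.

**Remark 2 (What pre-training contributes).** R. Liu et al. (2025) observed that knowing $\mathbb S$ improves their upper bound. Corollary 4 shows that this knowledge changes the optimal threshold. If $\mathbb S$ is uniformly random and unknown to the weights, the effective prior has $\mathbb S=[d]$. Learning $\mathbb S$ therefore moves the threshold from $\alpha_\nu S\log(d/S)$ to $\alpha_\nu S\log(|\mathbb S|/S)$. Learning about $X$, within the stated budget, leaves it unchanged.

### 5.3 Quadratic Pre-training Can Help

**Theorem 5.** *Let $2\le n\le d$ and $\sigma\le d^{-C_0d/n}$. There is a scalar ReLU network $\phi$, independent of $X$, of constant width and depth $O((d/n)\log d)$, with the following property. With probability at least $1-C/d$ over $X$, some $\Theta\in\mathbb Z^{d\times n}$ described by $O(d^2\log d)$ bits satisfies*
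$$\phi\big(\Theta(X\beta+\sigma\xi)\big)=\beta\qquad\text{for all }\beta\in\{-1,0,1\}^d\text{ and }\|\xi\|\le d,$$
*where $\phi$ acts entrywise.*

**Remark 3 (The exponent 2 is optimal).** Take random signs, $\mathbb S=[d]$, $d=\lceil S\log S\rceil$, $\alpha=1$ and $\sigma=d^{-C_0d/n}$. Then $L=O(\log^2n)$. By Corollary 4, every learner with $q\le n/\log^3n$ and $Aq\le n^2/\log^3n$ has squared error of order $S$. By Theorem 5, $A=O(n^2\log^3n)$ permits exact recovery without any queries.

## 6 Conclusion

For first-order L2O with Gaussian measurements, the optimal loss at each depth is governed by the denoising profile of the prior. Information about the matrix has essentially no further value until $Aq$ is nearly $n^2$, and below that budget a Transformer matches fixed-matrix networks in context.

The lower bound does not cover networks that store a full matrix adapted to $X$, such as LISTA-CP. It also does not cover Transformers that make order $n$ queries, for instance by letting all context tokens exchange information. The upper bound establishes the existence of weights and does not analyze their training by gradient descent.

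# Supplementary Materials

In Appendices A, B and C.1–C.3 we rescale so that $\sigma=1$. Then $1+\|\beta\|^2\le M$. Throughout, $\gamma=\eta^2$.

## A Auxiliary Lemmas

### A.1 Adaptive Queries to a Gaussian Matrix

Fix $\beta$, and put $\tilde X=[X,\xi]$ and $\tilde\beta=(\beta,1)$, so that $y=\tilde X\tilde\beta$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+1}$.

Fix subspaces $U_0\subseteq\mathbb R^n$ and $V_0\subseteq\mathbb R^d$ of total dimension at most $r$, and condition on $P_{U_0}X$ and $XP_{V_0}$. An algorithm receives $y$ and makes $q$ adaptive queries, possibly using independent randomness. At any time, let $U$ be the span of $U_0$ and the left queries, and let $V$ be the span of $V_0$ and the right queries.

The algorithm knows $P_UX$ and $XP_V$. We may therefore take each new query to be zero or a unit vector orthogonal to the corresponding span. Its new information is the *reduced answer* $P_U^\perp Xx$ or $P_V^\perp X^\top u$. Define
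$$p=P_V\beta,\qquad v=1+\|\beta-p\|^2,\qquad w=P_U^\perp(y-Xp)/v,\qquad E=V+\mathbb R\tilde\beta.$$

**Lemma 6.** *Initially, $P_{U_0}^\perp(y-Xp)=\sqrt v\,P_{U_0}^\perp g_0$. Nonzero right and left queries have reduced answers*
$$P_U^\perp Xx=cw+\sqrt{v'/v}\,P_U^\perp g,\qquad c=\langle x,\beta\rangle,\quad v'=v-c^2,\tag{3}$$
$$P_V^\perp X^\top u=a(\beta-p)+[P_E^\perp h]_{1:d},\qquad a=\langle u,w\rangle.\tag{4}$$
*Here $g_0$, and each $g$ or $h$, is a standard Gaussian vector independent of the past.*

*Let $\tau\ge1$ and $\Delta=C\sqrt{r+q+\tau}$. With probability at least $1-e^{-\tau}$, at all times,*
$$\Big|\sqrt v\,\Big(\|w\|^2+\sum a^2\Big)^{1/2}-\sqrt n\Big|\le\Delta,\tag{5}$$
*where the sum is over the left queries made so far. If $r=0$, then on the same event every $z\in E$ satisfies $\|P_U^\perp\tilde Xz\|\le(\sqrt n+\Delta)\|z\|$. If there are also no left queries, then $\|\tilde Xz\|\ge(\sqrt n-\Delta)\|z\|$.*

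*Proof.* We use Gaussian conditioning, as in Bolthausen (2014) and Bayati and Montanari (2011). Reveal $P_U\tilde X$ and $\tilde XP_E$, which contain everything the algorithm knows. By induction and rotational invariance, the remaining block $P_U^\perp\tilde XP_E^\perp$ is conditionally standard Gaussian.

Put $\theta=(\beta-p,1)$. Then $\|\theta\|^2=v$ and $P_U^\perp\tilde X\theta=vw$, which gives the initial formula. For a right query, $x-(c/v)\theta$ is orthogonal to $E$ and has squared norm $v'/v$. This gives (3). For a left query, the component of $\tilde X^\top u$ along $\theta$ is $a\theta$, and its component in $E^\perp$ is fresh. This gives (4). We complete the fresh components to full Gaussian vectors using independent randomness.

Let $\omega=w+\sum au$, so that $\|\omega\|^2=\|w\|^2+\sum a^2$. A left query replaces $w$ by $w-au$ and leaves $\omega$ unchanged. By (3), a right query replaces $v$ by $v'$ and $w$ by
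$$\frac{vw-cP_U^\perp Xx}{v'}=w-\frac c{\sqrt{vv'}}P_U^\perp g,\qquad\text{where}\quad \frac{c^2}{vv'}=\frac1{v'}-\frac1v.$$
Let $G$ have columns $g_0,g_1,\dots$, padded with independent Gaussian columns to width $q+1$. Let $T$ have columns $P_{U(i)}g_i$, where $U(i)$ is the left span when $g_i$ is drawn. By telescoping, at all times $\omega=(G-T)\alpha$ for a vector with $\|\alpha\|^2=1/v$.

The matrix $G$ is standard Gaussian. Hence, outside probability $e^{-\tau}/2$, we have $\big|\|Gz\|-\sqrt n\|z\|\big|\le C\sqrt{q+\tau}\|z\|$ for all $z$.

To bound $T$, express its columns in an orthonormal basis of $U_0$ followed by the successive left queries. This gives a matrix of size at most $(r+q)\times(q+1)$. Its bilinear form at two fixed unit vectors is a sum of conditionally centered Gaussian terms, whose variances have deterministic bounds summing to $1$. The form is therefore $1$-sub-Gaussian. A union bound over two $1/4$-nets gives $\|T\|\le C\sqrt{r+q+\tau}$ outside probability $e^{-\tau}/2$. This proves (5).

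If $r=0$, then $P_U^\perp\tilde Xz=P_U^\perp Gz'$, where $z'$ lists the coordinates of $z$ in the Gram–Schmidt basis of $E$. This proves the last two claims. $\square$

### A.2 Two Properties of the Denoising Profile

We use three standard facts.

- **Gibbs inequality:** $\mathbb E_Qf\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f$.
- **Talagrand (1996):** a law $Q$ can be coupled with $N(m,sI)$ at mean squared distance at most $2s\,\mathrm{KL}(Q\|N(m,sI))$.
- Conditioning on an event of probability $\pi$ changes a law by relative entropy at most $\log(1/\pi)$.

For fixed $\beta$, define
$$F_t(z)=-\log\int e^{\langle z,\beta'-\beta\rangle-t\|\beta'-\beta\|^2/2}P(d\beta'),\qquad \iota_t=F_t(Z_t-t\beta).$$
Thus $\iota_t$ is the log-likelihood ratio of $Z_t$ under $\beta$ against the mixture over $P$. Itô's formula gives the known identity (see Venkat and Weissman, 2012)
$$d\iota_t=\langle\beta-m_t(Z_t),dB_t\rangle+\tfrac12\|\beta-m_t(Z_t)\|^2dt.\tag{6}$$
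In particular, $J_\beta(t):=\mathbb E\iota_t=\frac12\int_0^tR_\beta$.

For $s<t$ we have $e^{-F_s(z)}=\mathbb Ee^{-F_t(z+B_{t-s})}$. The Gibbs inequality therefore gives, for all $z,z'$,
$$F_s(z)\le\mathbb EF_t(z'+B_{t-s})+\frac{\|z-z'\|^2}{2(t-s)}.\tag{7}$$

**Lemma 7 (Estimators rarely beat the profile).** *Let $\beta\sim P$, and let $\hat\beta$ be a function of $(Z_t)_{t\le s}$ and independent randomness. For $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\sup_{(1+\gamma)s\le t\le(1+\gamma)^2s}\bar R_\beta(t)\le(1+4\eta)\|\hat\beta-\beta\|^2+\frac{6\tau}{\eta^3s}.$$

*Proof.* Suppose that the failure event $\mathcal F$ has probability greater than $e^{-\tau}$, and write $\mathbb E'$ for expectation given $\mathcal F$. Put
$$s_1=(1+\gamma)s,\qquad s_2=(1+\gamma)^2(1+\eta)s,\qquad s_3=(1+\gamma)s_2.$$
Increments of $B$ after time $s$ are unaffected by the conditioning.

Jensen's inequality gives $\mathbb E'\log(1/\Pr(\mathcal F\mid\beta))\le\tau$. Apply Talagrand's inequality for each $\beta$. Under the conditioned law, it couples $B_s$ with a vector $B'$ that is $N(0,sI)$ given $\beta$ and satisfies $\mathbb E'\|B_s-B'\|^2\le2s\tau$.

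Apply (7) between times $s$ and $s_1$. Apply it again between $s_2$ and $s_3$, after adding a common independent Brownian increment to $B_s$ and $B'$. We obtain
$$\mathbb E'\iota_s\le\mathbb E'J_\beta(s_1)+\tau/\gamma,\qquad
\mathbb E'J_\beta(s_2)\le\mathbb E'\iota_{s_3}+\tau/\gamma.\tag{8}$$

Next consider
$$\Lambda=\exp\Big(\iota_{s_3}-\iota_s+\langle B_{s_3}-B_s,\hat\beta-\beta\rangle-\tfrac12(s_3-s)\|\hat\beta-\beta\|^2\Big).$$
This is the density of $Z_{s_3}-Z_s$ under drift $\hat\beta$, divided by its posterior predictive density. Hence $\mathbb E\Lambda=1$, and $\mathbb E'\log\Lambda\le\tau$. The inner product has conditional mean zero. Together with (8), this gives
$$\mathbb E'[J_\beta(s_2)-J_\beta(s_1)]\le\tfrac12(s_3-s)\mathbb E'\|\hat\beta-\beta\|^2+3\tau/\gamma.$$

For every $t$ in the stated range, $\frac12\eta s\bar R_\beta(t)\le J_\beta(s_2)-J_\beta(s_1)$. Also, $s_3-s\le\eta s(1+4\eta)$. The claimed inequality thus holds in $\mathbb E'$-expectation, which contradicts its strict failure on $\mathcal F$. $\square$

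**Lemma 8 (The denoiser tolerates perturbations).** *Fix $\beta$ and $s,\tau>0$. Let $z$ be any random vector defined jointly with $Z_s$. Outside an event of probability at most $e^{-\tau}$,*
$$\|z-Z_s\|^2\le\tau s\quad\Longrightarrow\quad
\|D_s(z)-\beta\|^2\le(1+4\eta)\Big(\bar R_\beta(\underline s)+\frac{20\tau}{\eta^4\underline s}\Big).$$

*Proof.* Suppose that the failure event has probability greater than $e^{-\tau}$, and condition on it. Talagrand's inequality and the triangle inequality give a coupling $z=Z_s'+e$, with $Z_s'\sim N(s\beta,sI)$ and $\mathbb E'\|e\|^2\le6\tau s$. Extend $Z_s'$ to a path on $[0,s]$ by an independent Brownian bridge.

Let $\varphi$ equal $0$ on $[0,\underline s]$, equal $t/s$ on $I_s$, and equal $0$ at $s$, with linear interpolation in between. Then $\int(\varphi')^2\le3/(\gamma\underline s)$. Consider the shifted path
$$Z_t''=Z_t'+\varphi(t)e.$$
Apply the Cameron–Martin formula to the bridge, conditionally on $(Z_s',e)$, and use convexity of relative entropy. The law of $Z''$ has relative entropy at most $9\tau s/(\gamma\underline s)\le10\tau/\gamma$ with respect to that of $Z$.

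Let $H=\int_{\underline s}^s\|m_t(Z_t)-\beta\|^2dt$, viewed as a function of the path. The exponential martingale associated with (6) gives
$$\mathbb E\exp\big(\tfrac12\eta(1-\eta)H-\eta(\iota_s-\iota_{\underline s})\big)=1.$$
The shifted path has the original marginal laws at $\underline s$ and $s$, so the mean of $\iota_s-\iota_{\underline s}$ is unchanged. The Gibbs inequality now yields
$$(1-\eta)\,\mathbb E'H(Z'')\le\eta\underline s\,\bar R_\beta(\underline s)+20\tau/\eta^3.$$

On $I_s$, the path $Z''$ equals $(t/s)z$ plus an independent bridge. By Jensen's inequality,
$$\mathbb E'H(Z'')\ge\eta\underline s(1-2\eta)\,\mathbb E'\|D_s(z)-\beta\|^2.$$
Since $(1-\eta)^{-1}(1-2\eta)^{-1}\le1+4\eta$, we again reach a contradiction. $\square$

## B Deferred Proofs in Section 4

### B.1 Proof of Theorem 1: The Algorithm

Fix $\beta$. Put
$$\tau_0=C\big(K+L+\log(1/\delta)\big),\qquad \chi=C\sqrt{\tau_0/(\eta n)}.$$
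By taking $C_0$ large, we can make $\chi\sqrt K/\eta$ smaller than any required absolute constant. Let $p_k=P_{V_k}\beta$ and $v_k=1+\|\beta-p_k\|^2$.

Apply Lemma 6 with $r=0$ to each block of examples, treating the other block as independent randomness. The algorithm makes only right queries to the held-out block. In the main block, let $w_k,a_k,h_k,E_k$ be the quantities at the left query $u_k$. With probability at least $1-\delta/4$, both applications of the lemma succeed and $\|P_{E_k}h_k\|\le\chi\sqrt n$ for all $k\le K$. The last claim uses $\dim E_k\le K$. We work on this event.

**Held-out estimates.** The map $\tilde X''/\sqrt{n''}$ preserves squared norms on $E_k$ within a factor $1\pm\chi$. This gives the first bound below, and the normal equations give the second:
$$|\hat v_k/v_k-1|\le\chi,\qquad\|\hat p_k-p_k\|\le2\chi\sqrt{v_k}.\tag{9}$$
Now
$$\hat w_k-w_k=(v_k/\hat v_k-1)w_k-P_{U_k}^\perp X'(\hat p_k-p_k)/\hat v_k,$$
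so Lemma 6 gives $\|\hat w_k-w_k\|\le C\chi\sqrt{n/v_k}$. The same bound holds for $|a_k-\|\hat w_k\||$ and for $\|w_k-a_ku_k\|$.

**Accumulated signal-to-noise ratio.** Apply (5) just after the $k$-th left query. Since $v_j\ge v_k$ for $j\le k$,
$$\Big|\sqrt{v_k}\Big(\sum_{j\le k}\|\hat w_j\|^2\Big)^{1/2}-\sqrt{n'}\Big|\le C\chi\sqrt{Kn}.$$
The rounding satisfies $0\le\|\hat w_j\|^2-\hat a_j^2\le s_j/n$. Consequently,
$$\frac{(1-2\eta)n}{v_k}\le s_k\le\frac{2n}{v_k},\qquad |a_k-\hat a_k|\le C\chi\sqrt{n/v_k}.\tag{10}$$

**Coupling with the Gaussian channel.** Each $\hat a_j$ is determined before $h_j$ is drawn. We can therefore construct a Brownian motion $Z$ with drift $\beta$ such that
$$Z_{s_k}=\sum_{j\le k}\big(\hat a_j^2\beta+\hat a_j[h_j]_{1:d}\big).$$
By (4),
$$z_k-Z_{s_k}=\sum_{j\le k}\hat a_j\Big((a_j-\hat a_j)(\beta-p_j)+\hat a_j(\hat p_j-p_j)-[P_{E_j}h_j]_{1:d}\Big).$$
Each bracket has norm at most $C\chi\sqrt n$, by (9) and (10). Cauchy–Schwarz gives $\|z_k-Z_{s_k}\|^2\le\tau s_k$, where $\tau=CK\tau_0/\eta$.

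By (10), $s_k$ is one of the $O(nL)$ grid points in $[n/(2M),2n]$. Apply Lemma 8 for every $k$ and every such point. The total failure probability is at most $\delta/4$. Since $20\tau/\eta^4\le\kappa$, we obtain
$$v_{k+1}\le\mathcal L(\beta_k)\le(1+4\eta)\Big(1+\rho_\beta^+\big((1-3\eta)n/v_k\big)\Big).$$
We have $v_1=\mathcal L(\beta_0)$ and $\lambda(1-3\eta)\ge1+4\eta$. Induction therefore shows that
$$\mathcal L(\beta_k)\le(1-3\eta)e_k^+\qquad(0\le k\le K),\tag{11}$$
with probability at least $1-\delta/2$.

### B.2 Proof of Theorem 1: The Transformer

Let $r_i=y'-X'\beta_i$. After attention layer $k$, the slots contain $\beta_i$, $X'^\top r_i$ and $y'^\top r_i$ for all $i<k$. These determine
$$\langle r_i,r_j\rangle=y'^\top r_j-\beta_i^\top X'^\top r_j.$$
The same holds for the held-out block. Because $\beta_0=0$, every residual used in step $k$, including $u_k$, is a linear combination of the stored iterates' residuals, with coefficients determined by these inner products and the iterates. Hence $\beta_k$ is a Borel function of the slots. Keys and values read only the raw examples, so the slots of other tokens have no effect.

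By Lusin's theorem, there is a compact set of prompts, of probability at least $1-\delta/2$, on which $\beta_1,\dots,\beta_K$ are continuous. On this set, the input to each update is continuous in the prompt. A continuous map from a compact set onto its Euclidean image is a quotient map, so each update is continuous on the set of its inputs. Extend each update continuously by Tietze's theorem.

ReLU networks with one hidden layer approximate continuous maps uniformly on compact sets. There are finitely many updates, and the attention maps are continuous. Sufficiently accurate approximations therefore give $\|\hat\beta_{\rm TF}-\beta_K\|\le\eta$ on the compact set of prompts. By (11),
$$\mathcal L(\hat\beta_{\rm TF})\le(1+\eta)^2\mathcal L(\beta_K)\le e_K^+$$
with probability at least $1-\delta$. $\square$

## C Deferred Proofs in Section 5

### C.1 A Lower Bound for a Partly Revealed Matrix

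**Proposition 9.** *Fix the weights of a learner with $K$ rounds and $q$ queries. Fix subspaces $U_0,V_0$ of total dimension at most $r$. Let $X$ be standard Gaussian, conditioned on any values of $P_{U_0}X$ and $XP_{V_0}$ whose Frobenius norms are at most $3\sqrt{nd}$. If $\tau\ge1$ and*
$$C\eta^{-3}\big((r+q)L+\tau\big)\le\kappa\le n,$$
*then $\Pr[\mathcal L(\hat\beta)<e_K^-(\beta)]\le e^{-\tau}$.*

*Proof.* Treat $\hat\beta$ as one more right query, made in round $K+1$. Use the notation of Appendix A.1. The *transcript* consists of $y$ and the reduced answers, and it determines all queries.

**Step 1: Hints.** Round the following numbers to precision $\varrho=(ndM)^{-C}$:

- the coordinates of $P_{U_0}X\beta$ in an orthonormal basis of $U_0$;
- $c=\langle x,\beta\rangle$, for each right query $x$ and each member $x$ of an orthonormal basis of $V_0$;
- the successive values of $v$, rounded within $[1,M]$.

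Call the rounded numbers *hints*, and mark them with hats. There are $O(r+q)$ hints, each in a range of polynomial length. Thus there are at most $e^{C(r+q)L}$ hint sequences. The hints and the transcript determine
$$\hat p=\sum\hat c\,x,\qquad \hat w=P_U^\perp(y-X\hat p)/\hat v,\qquad \hat a=\langle u,\hat w\rangle,$$
where the sum is over the current orthonormal basis of $V$.

**Step 2: A reference experiment.** Draw $\beta\sim P$, and independently draw a uniform hint sequence. Generate a transcript with the following conditional laws, each on the relevant subspace.

- $P_{U_0}y$ has identity covariance and the hinted mean.
- $P_{U_0}^\perp y\sim N(P_{U_0}^\perp X\hat p,\hat vI)$.
- A reduced right answer has law $N(\hat c\hat w,(\hat v'/\hat v)I)$.
- A reduced left answer has law $N(\hat aP_V^\perp\beta,I)$.

We compare this with the true experiment, in which the hints are correct. By Lemma 6, the first three true laws have the same form, with unrounded parameters. A true left answer has mean $aP_V^\perp\beta$ and covariance $I-(\beta-p)(\beta-p)^\top/v$ on $V^\perp$. This covariance is at most $I$ and has determinant $1/v$. Its density is therefore at most $\sqrt M$ times that of $N(aP_V^\perp\beta,I)$.

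Call a transcript *bounded* if $y$ and all reduced answers have norm at most $9\sqrt{ndM}$. Gaussian concentration for the unrevealed part of $\tilde X$ shows that the true transcript is bounded with probability at least $1-e^{-n}$.

On a bounded transcript, all means have norm polynomial in $ndM$, and all scalar variances lie in $[1/M,M]$. Rounding changes each mean and variance by at most $\varrho$ times a fixed polynomial in $ndM$. It changes each isotropic Gaussian log-density by at most a similar amount. Choose the exponent in $\varrho$ so that the total change is at most $1$, and so that
$$\sum(a-\hat a)^2\le1/M,\qquad\|\hat p-p\|^2\le\eta.\tag{12}$$
This is possible because the hypothesis implies $r,q,1/\eta\le n$. It follows that every event $\mathcal F$ involving $\beta$, the hints and the transcript satisfies
$$\Pr\nolimits_{\rm true}(\mathcal F,\ \text{transcript bounded})\le e^{C(r+q)L}\Pr\nolimits_{\rm ref}(\mathcal F).\tag{13}$$

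**Step 3: Reduction to denoising.** In the reference experiment, only the left answers use $\beta$. They can be generated from $Z$. If $\hat s$ is the sum of the earlier values of $\hat a^2$, return
$$P_V^\perp(Z_{\hat s+\hat a^2}-Z_{\hat s})/\hat a,$$
or independent Gaussian noise if $\hat a=0$.

Let $\hat s_k$ be the value of $\hat s$ after round $k$, with $\hat s_0=0$. Let $\hat p_k$ and $v_k$ be the values after the right queries of round $k$. For fixed $k\in\{0,\dots,K\}$ and $s>0$, the estimator $\hat p_{k+1}\mathbf 1\{\hat s_k\le s\}$ uses only $(Z_t)_{t\le s}$ and independent randomness.

Apply Lemma 7 to this estimator for every $k$ and every $s\ge1/(2M)$ that is an integer power of $1+\gamma$. Use the tail parameter $\tau'+\eta^4s$, where $\tau'=\tau+C(r+q)L$. Over these grid points, $\sum_se^{-\eta^4s}\le C\eta^{-2}L$. For a large enough constant in $\tau'$, (13) shows that in the true experiment the transcript is bounded and all these inequalities hold, outside probability $e^{-\tau}/2$.

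Take any $t\ge\max\{(1+\gamma)^2\hat s_k,1/M\}$, and choose a grid point $s$ with $(1+\gamma)s\le t\le(1+\gamma)^2s$. Then $s\ge\hat s_k$, and
$$\bar R_\beta(t)\le(1+4\eta)\|\hat p_{k+1}-\beta\|^2+6\eta+\kappa/t.$$
For $t<1/M$, we have $\bar R_\beta(t)\le4b^2\le\kappa/t$. By (12) and orthogonality, $\|\hat p_{k+1}-\beta\|^2\le v_{k+1}-1+\eta$. Hence
$$1+\rho_\beta^-\big((1+\gamma)^2\hat s_k\big)\le(1+8\eta)v_{k+1}\qquad(0\le k\le K).\tag{14}$$

**Step 4: The recursion.** Outside a further probability $e^{-\tau}/2$, (5) and (12) give
$$\sqrt{\hat s_k}\le\big(\sqrt n+C\sqrt{r+q+\tau}\big)/\sqrt{v_k}.$$
By the hypothesis on $\kappa$, this implies
$$(1+\gamma)^2\hat s_k\le(1+\eta)n/v_k\qquad(1\le k\le K).\tag{15}$$
Since $\lambda\ge(1+\eta)(1+8\eta)$, the case $k=0$ of (14) gives $v_1\ge(1+\eta)e_0^-$. If $v_k\ge(1+\eta)e_{k-1}^-$, then (14), (15) and the monotonicity of $\rho_\beta^-$ give $v_{k+1}\ge(1+\eta)e_k^-$. Finally, $\hat\beta$ lies in the last right span, so $\mathcal L(\hat\beta)\ge v_{K+1}\ge e_K^-$. $\square$

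### C.2 Proof of Theorem 2

Let $m=\max\{1,\lceil\sqrt{A/(qL)}\rceil\}$. Draw $(\Theta,X)$ once, and run the learner on $m$ independent pairs $(\beta^{(j)},\xi^{(j)})$. Let $T_j$ record $\beta^{(j)}$, $\xi^{(j)}$, $X\beta^{(j)}$ and all answers in run $j$. Write $H_j=(\Theta,T_1,\dots,T_{j-1})$.

Let $Q$ be the law of this experiment. Let $Q_0$ be its law when $\Theta$ and $X$ are drawn independently from their marginals. Data processing and the chain rule give
$$\sum_{j=1}^m\mathbb E_Q\,\mathrm{KL}\big(Q(T_j\mid H_j)\,\|\,Q_0(T_j\mid H_j)\big)\le I(\Theta;X)\le A.$$
Fix an index $j$ whose term is at most $A/m$.

Under $Q_0$, the history $H_j$ reveals $X$ through at most $r=(m-1)(q+1)$ adaptive queries. Given $H_j$, the matrix is thus Gaussian conditioned on some $P_{U_0}X$ and $XP_{V_0}$, and $(\beta^{(j)},\xi^{(j)})$ is fresh. Proposition 9 applies to *every* history in which these two matrices have Frobenius norm at most $3\sqrt{nd}$. Under $Q$, the marginal law of $X$ is still standard Gaussian, so such histories have $Q$-probability at least $1-e^{-n}$.

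Take $\tau=2(A/m+1)/\delta$. We have
$$(r+q)L\le qL+2\sqrt{AqL},\qquad A/m\le\sqrt{AqL},$$
so the hypothesis of Proposition 9 holds. Let $\mathcal F$ be the event that run $j$ violates the claimed bound. For each history as above, $Q_0(\mathcal F\mid H_j)\le e^{-\tau}$. The Gibbs inequality with $f=\tau\mathbf 1_{\mathcal F}$ gives
$$\tau\,Q(\mathcal F\mid H_j)\le\mathrm{KL}\big(Q(T_j\mid H_j)\,\|\,Q_0(T_j\mid H_j)\big)+\log2.$$
Averaging over the history yields
$$Q(\mathcal F)\le\frac{A/m+1}\tau+e^{-n}\le\delta.$$
Under $Q$, run $j$ has the same marginal law as a single run of the learner. $\square$

### C.3 Proof of Theorem 3

Take $\eta=\varepsilon/30$, $\kappa=n^{1-c/2}$ and $\delta=n^{-c/4}$. Put $K'=K+\lceil4/c^2\rceil$ and $N=\lceil(1+\varepsilon)n\rceil$. For large $n$, Theorem 2 applies to the learner, and Theorem 1 applies with $K'$ layers and $N$ examples. Compute $e^-$ with $n$ and $e^+$ with $N$. It suffices to prove, for every $\beta$,
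$$e_{K'}^+\le\mu e_K^-,\qquad\text{where }\mu=\lambda(\lambda+\eta)\le1+\varepsilon.$$

Let $f^-$ and $f^+$ be the nondecreasing update maps in (1) and (2), and put $\vartheta=2\kappa/(\eta n)<1$. Since $N\ge\mu n$ and $\rho_\beta^+(s)\le\rho_\beta^-(s)+2\kappa/s$,
$$f^+(\mu e)\le\lambda\big(\lambda f^-(e)+\eta\vartheta e\big)\le\mu\max\{f^-(e),\vartheta e\}.$$
Define $a_0=e_0^+/\mu$ and $a_{k+1}=\max\{f^-(a_k),\vartheta a_k\}$. Then $e_k^+\le\mu a_k$.

Call a step *ordinary* if $a_{k+1}=f^-(a_k)$. Every other step multiplies $a_k$ by $\vartheta$. The sequence $(a_k)$ is monotone because its update map is nondecreasing, so it is nonincreasing if any step is not ordinary. Moreover, $a_0\le M/\lambda$, and $a_k\ge1/\lambda$ for $k\ge1$. For large $n$, the number of steps that are not ordinary is therefore at most
$$\log M/\log(1/\vartheta)\le3/c^2.$$

Thus at least $K+1$ of the first $K'$ steps are ordinary. We have $e_0^-=\sup f^-$, and $(e_k^-)$ is nonincreasing. By induction, after $j\ge1$ ordinary steps the current value is at most $e_{j-1}^-$. Hence $a_{K'}\le e_K^-$. $\square$

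### C.4 Proof of Corollary 4

Fix $a,t>0$, and consider the Gaussian channel at time $s=t\ell$. The event $\|\beta\|^2\le2S$ has probability tending to one, so we may ignore the conditioning when proving the next two claims.

**Claim 1.** *If $t<2/a$, every estimator has squared error at least $(\psi(a)-o(1))S$ with probability tending to one.*

By projection, we may assume that $\|\hat\beta\|^2\le2S$. For fixed $h>0$, the list $\{i:|\hat\beta_i|>h\}$ has at most $2S/h^2$ members.

Consider one nonzero entry with amplitude $\zeta$, where $\zeta^2\le a$. Reveal all amplitudes and all other positions. Its own position is then uniform among $|\mathbb S|-S+1$ candidates. Relative to the channel with this entry removed, the likelihood ratio at its true position is $\exp(s\zeta^2/2+\sqrt s\,\zeta g)$, with $g\sim N(0,1)$.

Choose $c_1\in(ta/2,1)$. The ratio exceeds $e^{c_1\ell}$ with probability $o(1)$. By a change of measure, the entry is listed with probability at most
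$$o(1)+\frac{2Se^{c_1\ell}}{h^2(|\mathbb S|-S+1)}=o(1).$$
So only $o(S)$ such entries are listed, in probability. Each unlisted entry contributes at least $(|\zeta|-h)_+^2$ to the error. The law of large numbers, followed by $h\to0$, proves the claim.

**Claim 2.** *If $t>2/a$, some estimator has squared error at most $(\psi(a)+o(1))S$ with probability tending to one.*

Choose $a'\in(2/t,a)$. Retain a coordinate of $Z_s/s$ if it lies in $\mathbb S$ and its square exceeds $a'$. The zero entries contribute expected error at most $|\mathbb S|\,\mathbb E[g^2\mathbf 1\{g^2>a's\}]/s=o(S)$. Noise on retained nonzero entries contributes at most $S/s=o(S)$ in expectation. Discarded entries with $\zeta^2>a$ also contribute $o(S)$ in expectation. The remaining error is at most $\sum\zeta^2\mathbf 1\{\zeta^2\le a\}$, which proves the claim.

**The profiles.** Fix $\eta$. Let $\delta\to0$ slowly enough that some $\kappa=o(n)$ satisfies the hypothesis of Theorem 2, and also that of Theorem 1 when $K$ is fixed.

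The quantity $\bar R_\beta(s)$ is the risk at $\beta$ of a randomized estimator based on $Z_{(1+\eta)s}$. Claim 1 therefore gives, for all $\beta$ outside a set of vanishing probability,
$$\rho_\beta^-(t\ell)\ge(\psi(a)-o(1))S\qquad\text{if }(1+\eta)t<2/a.\tag{16}$$

For the other direction, take the estimator of Claim 2 at time $s=t\ell/(1+\gamma)$. Apply Lemma 7 to it at the times $s(1+\gamma)^j$, with tail parameters $\sqrt S(1+\gamma)^j$, for all $j\ge0$. The failure probabilities sum to $o(1)$, and the additive errors are $o(S)$. Outside a set of vanishing probability,
$$\rho_\beta^+(t\ell)\le\big((1+4\eta)\psi(a)+o(1)\big)S\qquad\text{if }t/(1+\gamma)>2/a.\tag{17}$$

For part 1, choose $a$ with $2\psi(a)/a>\alpha$. Then choose $\eta$ and $t$ so that $(1+\eta)t<2/a$ and $t\psi(a)/\lambda>\alpha$. By (16) and induction, $n/e_k^-\le t\ell$ and $e_k^-\ge(\psi(a)-o(1))S/\lambda$ for all $k$ simultaneously. Theorem 2 and $\sigma^2=o(S)$ give the result.

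For part 2, substitute (16) and (17) into the first $K$ steps of (1) and (2). Let $S\to\infty$ and then $\eta\to0$. By the continuity of $\psi$, we get $e_K^-/S\ge\epsilon_K-o(1)$ and $e_K^+/S\le\epsilon_K+o(1)$ in probability. Theorems 1 and 2, with $\eta\to0$ sufficiently slowly, give both bounds. Finally, $\psi(a)\le\alpha_\nu a/2$ implies $\epsilon_{k+1}\le(\alpha_\nu/\alpha)\epsilon_k$. $\square$

### C.5 Proof of Theorem 5

The entries of $d\cdot X$ modulo $1$ are independent, with Fourier coefficients $e^{-2\pi^2d^2k^2}$. Their joint law is therefore within total variation distance $C/d$ of uniform. At this cost in probability, we may treat it as uniform.

Let $N=\lceil(d^2(12d)^d)^{1/(n-1)}\rceil$, so that $N\le d^{Cd/n}$. For $z\in\{0,\dots,N-1\}^{n-1}$, consider
$$Y_z=d\cdot X^\top(1,z)\bmod 1\ \in(\mathbb R/\mathbb Z)^d.$$
These vectors are uniform and pairwise independent. Indeed, for $z\ne z'$ the difference $Y_z-Y_{z'}$ is uniform and does not involve the first row of $X$, while $Y_z$ is uniform given the other rows.

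For $j\in[d]$, consider the box of half-width $1/(24d)$ centered at one quarter of the $j$-th basis vector. It has measure $(12d)^{-d}$. By Chebyshev's inequality, it contains some $Y_{z_j}$ with probability at least $1-d^{-2}$. Take a union bound over $j$, and let row $j$ of $\Theta$ be $d\cdot(1,z_j)$. This matrix is described by $O(dn\log N)=O(d^2\log d)$ bits.

For $\beta\in\{-1,0,1\}^d$, $\|\xi\|\le d$ and $y=X\beta+\sigma\xi$,
$$\mathrm{dist}\big((\Theta y)_j-\beta_j/4,\ \mathbb Z\big)\le\frac1{24}+\sigma d^2\sqrt n\,N\le\frac1{12}.$$
Thus $\mathrm{dist}((\Theta y)_j+1/4,\mathbb Z)$ is within $1/12$ of $(\beta_j+1)/4$. The three possible intervals are disjoint, so a fixed piecewise linear map recovers $\beta_j$ from this distance.

It remains to compute the distance to $\mathbb Z$, which we do by repeated folding (Telgarsky, 2016). With probability at least $1-d^{-2}$, we have $\|X\|_F\le d^2$. All inputs then lie in $[-2^J,2^J]$ for some $J=O((d/n)\log d)$. Apply $t\mapsto|t|$, followed by $t\mapsto|t-2^i|$ for $i=J-1,\dots,0$. These maps preserve the distance to $\mathbb Z$ and end in $[0,1]$, where that distance equals $\frac12-|t-\frac12|$. Each map uses two ReLU units, so the resulting network $\phi$ has constant width and depth $O(J)$. $\square$
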